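# Which Pointwise Constraints Guarantee a Time-Dependent Generalized Nash Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider generalized Nash games in $L^2$ whose shared constraint set is nonempty, bounded, closed, convex and defined pointwise in time. We prove that all games with norm-continuous costs, quasiconvex in each player's own variable, have an equilibrium on such a set if and only if it contains a *solo slice*: the set of all unilateral moves of one player from some profile, along which nobody else can move. No continuity of the constraint maps is assumed. The associated evolutionary variational inequality is solvable for all continuous, semistrictly quasiconvex costs if and only if at most one player has more than one strategy. If the instantaneous constraint sets are polytopes and there is no solo slice, then an open dense set of uniformly continuous convex games lacks even approximate equilibria.

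**Keywords** Generalized Nash equilibrium problem · Evolutionary variational inequality · Decomposable set · Normal operator · Quasiconvexity

**Mathematics Subject Classification** 49J40 · 91A10 · 47H10

## 1 Introduction

Rosen [1] proved that a continuous convex game in finite dimension has an equilibrium on every nonempty compact convex shared constraint set. Nothing else is required of the shape of that set. The same is true for quasiconvex costs; see [2, 3].

Aussel, Gupta and Mehra [4] studied the time-dependent version of this problem, with strategies in $L^2$, through an evolutionary variational inequality (EVI) built from normal operators. Their existence result [4, Corollary 4.1] concerns a convex set that is both compact and defined by constraints $x(t)\in C(t)$. Such a set is norm compact only if it is a single point (Remark 2.1), so the case of interest is that of weakly compact sets. These appear in the theorem of Cotrina and Zúñiga [5], but its fixed point argument requires continuity to be understood in the weak topology. Recent existence results in function spaces, such as [6], also impose weak semicontinuity on the costs.

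We keep the norm-continuous costs of [4] and ask a question about the constraints: *on which pointwise sets does every such game have an equilibrium?*

For fixed points the answer is classical. Kakutani [7] gave a continuous self-map of the Hilbert ball without fixed points. Klee [8] showed that, among convex subsets of a normed space, only the compact ones have the fixed point property, and Lin and Sternfeld [9] proved a Lipschitz version. The dual problem, in which a linear operator is fixed and the set varies, was solved for variational inequalities by Ernst and Théra [10].

Kakutani's map readily gives a game without equilibrium on a product of two balls. These results do not settle the case of a shared constraint. Such a constraint creates equilibria by blocking deviations, and its sections need not vary continuously. Moreover, a best response can depend only on the rivals' strategies. In fact, some noncompact sets carry an equilibrium for all costs. We determine exactly which bounded, closed, convex pointwise sets do. To our knowledge, this question has not been considered before.

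Section 2 fixes the setting and illustrates the criterion on an electricity market. In Sect. 3 we build the costs used in all our counterexamples and characterize the sets on which the EVI is always solvable. Section 4 contains the characterization for equilibria, followed by a stronger conclusion for constraints with lower semicontinuous sections.

## 2 Notation and a Motivating Example

### 2.1 General Setting

We rescale the time interval to $I=[0,1]$ and regard Lebesgue measure $\mathbb P$ on $I$ as a probability. There are $p\ge2$ players, and player $\nu$ chooses $x^\nu\in H_\nu=L^2(I,\mathbb R^{n_\nu})$. With $n=\sum_\nu n_\nu$, we write $x=(x^\nu,x^{-\nu})\in H=H_\nu\times H_{-\nu}$. The $L^2$ inner product and norm are $\langle\langle\cdot,\cdot\rangle\rangle$ and $\|\cdot\|$. Continuity on these spaces always refers to the norm.

Throughout the paper, the shared constraint set is
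$$K=\{x\in H:\ x(t)\in C(t)\ \text{a.e. in } I\},\tag{1}$$
where $C$ is a measurable set-valued map with nonempty compact convex values, and $|u|\le\rho(t)$ on $C(t)$ for some $\rho\in L^2(I)$. Every nonempty bounded closed convex set defined by pointwise constraints has such a representation [11]. The set $K$ is weakly compact. Its sections, and those of $C(t)$, are
$$K_\nu(x^{-\nu})=\{y^\nu:(y^\nu,x^{-\nu})\in K\},\qquad C_\nu(t,u^{-\nu})=\{w^\nu:(w^\nu,u^{-\nu})\in C(t)\}.$$

Given costs $\theta_\nu:H\to\mathbb R$ and $\varepsilon\ge0$, a point $x\in K$ is an *$\varepsilon$-equilibrium* if
$$\theta_\nu(x)\le\theta_\nu(y^\nu,x^{-\nu})+\varepsilon,\qquad\forall y^\nu\in K_\nu(x^{-\nu}),\ \forall\nu .$$
For $\varepsilon=0$ it is a *time-dependent generalized Nash equilibrium*, or simply an equilibrium. Convexity and (semistrict) quasiconvexity of $\theta_\nu$ always refer to the variable $x^\nu$ alone.

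As in [4], let $F_\nu(x)$ be the closed unit ball of $H_\nu$ if $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over $H_\nu$. Otherwise let it be the set of nonzero normals at $x^\nu$ to the sublevel set $\{y^\nu:\theta_\nu(y^\nu,x^{-\nu})\le\theta_\nu(x)\}$. The *normal operator* is $N_\theta=\prod_\nu F_\nu$. A point $x\in K$ solves $EVI(N_\theta,K)$ if some $f\in N_\theta(x)$ satisfies
$$\langle\langle f,y-x\rangle\rangle\ge0,\qquad\forall y\in K.\tag{2}$$

**Definition 2.1** Let $X$ be a subset of $H$ or of $\mathbb R^n$, and let $u\in X$.

- The *$\nu$-slice* of $X$ through $u$ is $\{w\in X:\ w^{-\nu}=u^{-\nu}\}$.
- Player $\mu$ is *locked* at $u$ if the $\mu$-slice through $u$ is $\{u\}$.
- A $\nu$-slice is *solo* if every player $\mu\ne\nu$ is locked at each of its points.

In particular, a point at which all players are locked is a solo slice.

*Remark 2.1* If $x\ne y$ belong to $K$ and $r_k$ are the Rademacher functions, then the points $\frac12(x+y)+\frac12r_k(x-y)$ belong to $K$. They converge weakly to $\frac12(x+y)$ and stay at a fixed positive distance from it. This gives the known fact that $K$ is norm compact only when it is a singleton.

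### 2.2 A Motivating Example: Sharing a Demand

Let each player be a producer with scalar output $0\le u^\nu\le\bar u^\nu(t)$. Assume that the capacities $\bar u^\nu\in L^2(I)$ are positive and that the demand satisfies $0<D(t)<\sum_\nu\bar u^\nu(t)$.

**(a)** Suppose that the producers must cover the demand, $\sum_\nu u^\nu\ge D(t)$, as in the dispatch problem of [4]. Every $\nu$-slice of $C(t)$ contains a point with $u^\nu=\bar u^\nu(t)$. At that point, a rival below capacity can increase his output. If all rivals are at capacity, any of them can decrease it. So there is no solo slice. By Theorem 4.2, any uniformly continuous costs can be perturbed arbitrarily slightly so as to leave no equilibrium.

**(b)** Suppose instead that $\sum_\nu u^\nu=D(t)$. Then everyone is locked everywhere, and every feasible point is an equilibrium. Nevertheless, by Theorem 3.1, the EVI has no solution for some continuous costs that are linear in each player's own variable.

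**(c)** Solo slices also occur in bodies with interior points. In
$$C=\{u\in[0,1]^3:\ u^1\le2u^2,\ u^2\le2u^1\},$$
the first two producers are tied by a market share rule, and the third is never locked. The segment $\{0\}\times\{0\}\times[0,1]$ is a solo slice.

## 3 Solvability of the Evolutionary Reformulation

### 3.1 Preliminary Results

Our construction adapts the game in which each player tries to name the larger integer (see Wald [12]). Each player finds a time scale on which the rivals' strategies are nearly constant. His running cost is then drawn "at random" on finer scales. Whoever sees the coarsest scale has rivals whose strategies are almost independent of *all* the draws.

**Lemma 3.1** *Let $\zeta\in L^2(I,\mathbb R^d)$ and $0<\varepsilon\le1$. There exist maps $G_\nu:H_{-\nu}\to L^2(I)$, Lipschitz on bounded sets, whose values are standard normal random variables and which have the following property. For every $x\in H$, there are a player $\nu$ and a step function $\tilde z$ such that*
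$$\|(\zeta,x^{-\nu})-\tilde z\|<\varepsilon$$
*and the random variables $\tilde z,G_1(x^{-1}),\dots,G_p(x^{-p})$ are independent.*

*Proof* Adding a constant coordinate to $\zeta$, we may assume that $\|\zeta\|\ge1$. For $k\ge0$, let $E_k$ be the conditional expectation given the first $k$ binary digits of $t$, and put $E_{-1}=0$. Choose pairwise disjoint infinite sets
$$\mathcal D_{\nu,k}\subset\{k+1,k+2,\dots\},\qquad 1\le\nu\le p,\ k\ge0 .$$
Let $g_{\nu,k}$ be a standard normal variable that depends only on the digits with positions in $\mathcal D_{\nu,k}$. These variables are independent.

For $y\in H_{-\nu}$, put $z=(\zeta,y)$ and
$$\tau_k(y)=\|z-E_kz\|,\qquad d_k(y)=\|E_kz-E_{k-1}z\|,\qquad\omega_k(y)=d_k(y)\,(\varepsilon-\tau_k(y))^+ .$$
We have $\tau_{-1}\ge1$, $\tau_k\downarrow0$ and $\sum_{k\ge l}d_k^2=\tau_{l-1}^2$. If $l$ is the first index with $\tau_l<\varepsilon/2$, then $\omega=(\omega_k)_{k\ge0}$ satisfies
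$$\|\omega(y)\|_{\ell^2}\ge\tfrac\varepsilon2\,\tau_{l-1}(y)\ge\tfrac{\varepsilon^2}4 .$$
Each $\tau_k$ is 1-Lipschitz, and by orthogonality so is $y\mapsto(d_k(y))_k\in\ell^2$. Hence
$$\|\omega(y)-\omega(y')\|_{\ell^2}\le(\varepsilon+\|z\|)\,\|y-y'\| .$$
It follows that
$$G_\nu(y)=\|\omega(y)\|_{\ell^2}^{-1}\sum_{k\ge0}\omega_k(y)\,g_{\nu,k}$$
is Lipschitz on bounded sets. Its values are standard normal.

Given $x$, let $k_\mu$ be the first index with $\tau_{k_\mu}(x^{-\mu})<\varepsilon$. Choose $\nu$ with $k_\nu=\min_\mu k_\mu$, and put $\tilde z=E_{k_\nu}(\zeta,x^{-\nu})$. This function depends only on the first $k_\nu$ digits. Since $\omega_k(x^{-\mu})=0$ for $k<k_\mu$, the variable $G_\mu(x^{-\mu})$ depends only on the digits in $\bigcup_{k\ge k_\mu}\mathcal D_{\mu,k}$. These $p+1$ sets of positions are pairwise disjoint, which proves independence. □

The next lemma applies this construction with all accuracies at once.

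**Lemma 3.2** *Let $\zeta\in L^2(I,\mathbb R^d)$ and $0<\delta<1$. To every $\nu$ and $y\in H_{-\nu}$ one can assign a measurable label function $\sigma_\nu(y):I\to\{0,1,2,\dots\}$ so that:*

*(i) $\mathbb P(\sigma_\nu(y)\ne0)\le\delta$, and $\mathbb P(\sigma_\nu(y')\ne\sigma_\nu(y))\to0$ as $y'\to y$.*

*(ii) For every $x\in H$ there is a player $\nu$ with the following property. If $O$ is open and $A=\{t:(\zeta(t),x^{-\nu}(t))\in O\}$ has positive measure, then*
$$\mathbb P\big(A\cap\{\sigma_\mu(x^{-\mu})=i_\mu\ \text{for all }\mu\}\big)>0,\qquad\forall\, i_1,\dots,i_p\ge1 .$$

*Proof* Choose numbers $q_j>0$, $j\ge1$, decreasing so fast that
$$\sum_jjq_j\le\delta,\qquad\sum_{l>j}lq_l=o(q_j^p).\tag{3}$$
Let $G_{\nu,j}$ be the maps of Lemma 3.1 for $\varepsilon_j=q_j^p$. Take disjoint intervals $J_{j,1},\dots,J_{j,j}\subset\mathbb R$, each of standard Gaussian measure $q_j$. Set $\sigma_{\nu,j}(y)(t)=i$ if $G_{\nu,j}(y)(t)\in J_{j,i}$, and $\sigma_{\nu,j}(y)(t)=0$ if there is no such $i$.

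By the Borel–Cantelli lemma, for a.e. $t$ the sequence $(\sigma_{\nu,j}(y)(t))_j$ has finitely many nonzero terms. Let $\sigma_\nu(y)(t)$ be the *last* of them, or $0$ if there is none.

The first claim in (i) follows from (3). The map $G_{\nu,j}$ is continuous and its values have atomless laws. Hence $\mathbb P(\sigma_{\nu,j}(y')\ne\sigma_{\nu,j}(y))\to0$ for each $j$. The levels beyond $j$ affect a set of measure at most $\sum_{l>j}lq_l$, whatever $y$ is. This proves the second claim.

Now fix $x$. Some player $\nu$ is selected by Lemma 3.1 for infinitely many $j$. Let $\tilde z_j$ be the corresponding step functions, and put $z=(\zeta,x^{-\nu})$. Given $O$, choose a 1-Lipschitz function $\chi$ with values in $[0,1]$ and $\{\chi>0\}=O$. Then $m=\int_I\chi(z)\,dt>0$.

For such $j$ with $j\ge\max_\mu i_\mu$, the set
$$B_j=\{\sigma_{\mu,j}(x^{-\mu})=i_\mu\ \text{for all }\mu\}$$
has measure $q_j^p$ and is independent of $\tilde z_j$. By the Cauchy–Schwarz inequality,
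$$\mathbb P(A\cap B_j)\ge\int_{B_j}\chi(z)\,dt\ge q_j^p\int_I\chi(\tilde z_j)\,dt-q_j^{p/2}\varepsilon_j\ge q_j^p\big(m-q_j^p-q_j^{p/2}\big).$$
The set on which some player has a nonzero label of a later level has measure at most $p\sum_{l>j}lq_l=o(q_j^p)$. For large $j$, a part of $A\cap B_j$ of positive measure therefore remains, and on it $\sigma_\mu(x^{-\mu})=i_\mu$ for all $\mu$. □

Taking for $O$ the whole space, we see that every $\sigma_\nu(y)$ takes every positive value on a set of positive measure.

**Lemma 3.3** *Let $c_{\nu,i}:I\times\mathbb R^n\to\mathbb R$, $i\ge0$, be Carathéodory functions, convex in $u^\nu$. Assume that $|c_{\nu,i}(t,u)|\le b(t)+b_0|u|^2$, where $b\in L^1(I)$ and $b_0\ge0$ do not depend on $i$. Then the costs*
$$\theta_\nu(x)=\int_Ic_{\nu,\,\sigma_\nu(x^{-\nu})(t)}\big(t,x(t)\big)\,dt\tag{4}$$
*are continuous on $H$ and convex in $x^\nu$. If $x$ is an equilibrium, then for all $\nu$ and a.e. $t$ the point $x(t)$ minimizes $c_{\nu,\sigma_\nu(x^{-\nu})(t)}(t,\cdot)$ on the $\nu$-slice of $C(t)$ through $x(t)$.*

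*Proof* Convexity holds because the labels of player $\nu$ do not depend on $x^\nu$. If $x_k\to x$, the integrands in (4) converge in measure by Lemma 3.2(i). They are uniformly integrable by the growth bound, so Vitali's theorem gives continuity.

For fixed $x\in K$, the pointwise minimizers over $C_\nu(t,x^{-\nu}(t))$ admit a measurable selection [13]. It is dominated by $\rho$, so it belongs to $K_\nu(x^{-\nu})$. It is a strictly improving deviation unless $x^\nu(t)$ is itself a minimizer for a.e. $t$. □

### 3.2 Sets on Which the EVI Is Always Solvable

**Theorem 3.1** *Let $K$ be given by (1). The problem $EVI(N_\theta,K)$ has a solution for all continuous, semistrictly quasiconvex costs if and only if $K$ is a single slice, that is, at most one component $x^\nu$ varies over $K$. Otherwise it is unsolvable for some continuous costs that are linear in each player's own variable.*

*Proof* Let $K$ be a $\nu$-slice. The continuous quasiconvex function $\theta_\nu$ is weakly lower semicontinuous on $K$. It has a minimizer $x$ there, and $x$ is an equilibrium. By [4, Theorem 3.2], for convex $K$ and costs as in the statement, every equilibrium $x$ admits an $f\in N_\theta(x)$ such that $\langle\langle f,y-x\rangle\rangle\ge0$ for all $y\in\prod_\mu K_\mu(x^{-\mu})$. Here this product equals $K$, so (2) holds.

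Suppose now that $K$ is not a slice. For each $\nu$, some component $x^\mu$ with $\mu\ne\nu$ varies over $K$. So there are $x',x''\in K$, a coordinate vector $e\in\mathbb R^{n_\mu}$ and numbers $\alpha<\beta$, all depending on $\nu$, such that
$$I_\nu=\{t:\ \langle e,x'^\mu(t)\rangle\le\alpha,\ \langle e,x''^\mu(t)\rangle\ge\beta\}$$
has positive measure. Apply Lemma 3.2 with $\zeta=(\mathbf 1_{I_1},\dots,\mathbf 1_{I_p})$. Let the positive labels of each player enumerate the zero function and his own coordinates with both signs, repetitions being allowed. Put $c_{\nu,0}=0$.

Then (4) reads $\theta_\nu(x)=\langle\langle f_\nu(x^{-\nu}),x^\nu\rangle\rangle$, and $f_\nu(x^{-\nu})\ne0$ because every label occurs. Hence
$$N_\theta(x)=\{(\lambda_\nu f_\nu(x^{-\nu}))_\nu:\ \lambda_1,\dots,\lambda_p>0\}.$$

Let $x\in K$ and $f\in N_\theta(x)$. Take $\nu$ from Lemma 3.2(ii), with its associated data $\mu,e,\alpha,\beta,x',x''$. Suppose first that $\{t\in I_\nu:\langle e,x^\mu(t)\rangle>\alpha\}$ has positive measure. This set is defined by an open condition on $(\zeta,x^{-\nu})$. It therefore has a subset $A'$ of positive measure on which $f_\mu(x^{-\mu})=e$ and the other players' coefficients vanish. Let $y\in K$ equal $x'$ on $A'$ and $x$ elsewhere. Then
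$$\langle\langle f,y-x\rangle\rangle=\lambda_\mu\int_{A'}\langle e,x'^\mu-x^\mu\rangle\,dt<0 .$$
In the remaining case $\langle e,x^\mu\rangle<\beta$ a.e. on $I_\nu$, and the same argument applies with $-e$ and $x''$. Thus (2) never holds. □

## 4 Existence of Time-Dependent Equilibria

We now come to the main result. In condition (iii), the *same* player must have a solo slice at almost all times.

**Theorem 4.1** *Let $K$ be given by (1). The following are equivalent.*

*(i) Every game with continuous quasiconvex costs has an equilibrium in $K$.*

*(ii) Every game with continuous convex costs, such that no function $\theta_\nu(\cdot,x^{-\nu})$ has a minimizer over $H_\nu$, has an equilibrium in $K$.*

*(iii) There is a player $\nu$ such that $C(t)$ has a solo $\nu$-slice for a.e. $t$.*

*(iv) The set $K$ has a solo slice.*

*Proof* (iv)⇒(i). A solo $\nu$-slice is weakly compact, and $\theta_\nu$ is weakly lower semicontinuous on it. A minimizer is an equilibrium, since the other players are locked there.

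(i)⇒(ii) is immediate.

For the other implications we need some notation. Let $\mathcal C$ be the space of nonempty compact convex subsets of $\mathbb R^n$ with the Hausdorff distance. The map $C:I\to\mathcal C$ is measurable [13, Chap. III]. Consider the countably many triples $\kappa=(\mu,e,l)$, where $\mu$ is a player, $e$ is a signed coordinate vector of $\mathbb R^{n_\mu}$ and $l\ge1$ is an integer. For $X\in\mathcal C$, put
$$Z_\kappa(X)=\{u\in X:\ \exists\,w\in X,\ w^{-\mu}=u^{-\mu},\ \langle e,w^\mu-u^\mu\rangle\ge1/l\}.$$
This set, possibly empty, is the projection of a compact convex set of pairs $(u,w)$. It is therefore compact and convex. Passing to convergent subsequences shows that $Z_\kappa$ has a closed graph and that
$$W_{\nu,\kappa}=\{(X,u^{-\nu}):\ X\in\mathcal C,\ u\in Z_\kappa(X)\}$$
is closed. By Definition 2.1, the $\nu$-slice of $X$ through $u$ fails to be solo exactly when
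$$(X,u^{-\nu})\in W_{\nu,\kappa}\quad\text{for some }\kappa=(\mu,e,l)\text{ with }\mu\ne\nu.\tag{5}$$
Consequently, the set
$$\Gamma_\nu=\{(t,u):\ u\in C(t),\ \text{the }\nu\text{-slice of }C(t)\text{ through }u\text{ is solo}\}$$
is product measurable. By the measurable projection theorem [13], its projection $T_\nu\subset I$ is Lebesgue measurable.

(iii)⇒(iv). If $T_\nu$ has full measure, the von Neumann–Aumann selection theorem [13] gives a measurable $x$ with $(t,x(t))\in\Gamma_\nu$ a.e. Then $x\in K$. If $y\in K$ and $y^{-\nu}=x^{-\nu}$, every player $\mu\ne\nu$ is locked at $y(t)$ for a.e. $t$, hence at $y$. So the $\nu$-slice of $K$ through $x$ is solo.

(ii)⇒(iii). Suppose that no $T_\nu$ has full measure. By Lusin's theorem, there are compact sets $I_\nu\subset I\setminus T_\nu$ of positive measure on which $C$ is continuous. Apply Lemma 3.2 with
$$\zeta(t)=\big(t,\mathbf 1_{I_1}(t),\dots,\mathbf 1_{I_p}(t)\big).$$
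Put $c_{\nu,0}=0$, and let $(c_{\nu,i})_{i\ge1}$ enumerate the following functions:

- $-\langle e,u^\nu\rangle$, for each signed coordinate vector $e$ of $\mathbb R^{n_\nu}$;
- $\operatorname{dist}(u,Z_\kappa(C(t)))$, for each $\kappa$, replaced by $0$ when the set is empty.

These functions are convex and 1-Lipschitz in $u$, and their absolute values are at most $|u|+\rho(t)$. They are measurable in $t$, because $X\mapsto\operatorname{dist}(u,Z_\kappa(X))\in[0,\infty]$ is lower semicontinuous. By Lemma 3.3, the costs (4) are continuous and convex. A linear label always occurs on a set of positive measure, so each $\theta_\nu(\cdot,x^{-\nu})$ is unbounded below. By (ii), there is an equilibrium $x$.

Take $\nu$ from Lemma 3.2(ii). Let $R$ be the support of the image of $\mathbb P|_{I_\nu}$ under $t\mapsto(t,x^{-\nu}(t))$. It is a nonempty closed subset of the compact set $\{(t,u^{-\nu}):t\in I_\nu,\ u\in C(t)\}$. Since $I_\nu\cap T_\nu=\emptyset$, (5) shows that $R$ is covered by the countably many closed sets
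$$R_\kappa=\{(t,v)\in R:\ (C(t),v)\in W_{\nu,\kappa}\},\qquad\kappa=(\mu,e,l),\ \mu\ne\nu .$$
By Baire's theorem, there are such a $\kappa$ and an open set $U$ with $\emptyset\ne U\cap R\subset R_\kappa$. The set
$$A=\{t\in I_\nu:\ (t,x^{-\nu}(t))\in U\}$$
has positive measure, and it is defined by an open condition on $(\zeta,x^{-\nu})$. By Lemma 3.2(ii), it has a subset $A'$ of positive measure on which the running cost of player $\nu$ is $\operatorname{dist}(u,Z_\kappa(C(t)))$ and that of player $\mu$ is $-\langle e,u^\mu\rangle$.

For a.e. $t\in A'$ we have $(t,x^{-\nu}(t))\in U\cap R\subset R_\kappa$. Hence the $\nu$-slice of $C(t)$ through $x(t)$ meets $Z_\kappa(C(t))$. Lemma 3.3, applied to player $\nu$, gives $x(t)\in Z_\kappa(C(t))$. But then player $\mu$ can lower his running cost at time $t$ by at least $1/l$. This contradicts Lemma 3.3, applied to player $\mu$. □

*Remark 4.1* The costs in (ii) satisfy all the assumptions made on the costs in [4, Corollary 4.1]. Thus, when compactness is read as weak compactness, the conclusion of that corollary holds for all its admissible costs exactly on the sets that have a solo slice. The argument of [4] does not give more, because quasimonotonicity of each player's normal operator does not pass to $N_\theta$.

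The label $0$ plays no role in the proof. One may take for $c_{\nu,0}$ any running costs as in Lemma 3.3. As $\delta\to0$, the games without equilibrium then converge, uniformly on $K$, to the game with these running costs.

When the sections vary continuously, the failure is robust and occurs near every uniformly continuous game. We say that $C$ is *regular* if, for a.e. $t$ and every $\mu$, the map $u\mapsto C_\mu(t,u^{-\mu})$ is lower semicontinuous on $C(t)$. This holds whenever the sets $C(t)$ are polytopes [14].

**Theorem 4.2** *Let $K$ be given by (1). Assume that $C$ is regular and that $K$ has no solo slice. Then there is a constant $\gamma>0$, depending only on $K$, with the following property. For any costs $\theta_\mu$ that are uniformly continuous on $K$ and any $\varepsilon>0$, there are functions $\psi_\mu:H\to\mathbb R$ such that:*

*(i) each $\psi_\mu$ is convex in $x^\mu$ and Lipschitz on bounded sets, and $0\le\psi_\mu\le\varepsilon$ on $K$;*

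*(ii) the game with costs $\theta_\mu+\psi_\mu$ has no $\gamma\varepsilon$-equilibrium.*

*Proof* For $u\in C(t)$ and a target $a\in\mathbb R^n$, define the total regret
$$\Delta(t,u,a)=\sum_\mu\Big(|u^\mu-a^\mu|-\operatorname{dist}\big(a^\mu,C_\mu(t,u^{-\mu})\big)\Big)\ge0 .$$
It is jointly measurable and $2p$-Lipschitz in $a$. By regularity, it is lower semicontinuous in $u$.

*Step 1: finitely many targets.* Fix $\nu$. By Theorem 4.1, the set $I\setminus T_\nu$ has positive measure. Let $t\notin T_\nu$ be a time at which the sections are lower semicontinuous, and put $\Pi(t)=\{u^{-\nu}:u\in C(t)\}$.

For $v\in\Pi(t)$, there are $\hat u\in C(t)$ with $\hat u^{-\nu}=v$, a player $\mu\ne\nu$ and a point $a^\mu\in C_\mu(t,\hat u^{-\mu})\setminus\{\hat u^\mu\}$. Complete $a^\mu$ to a target $a$ with $a^\nu=\hat u^\nu$. Then $\Delta(t,\cdot,a)>0$ on the whole $\nu$-slice through $\hat u$. Indeed, the term of player $\nu$ vanishes only at $\hat u$, and there the term of player $\mu$ is positive.

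By compactness and lower semicontinuity, $\Delta(t,u,a)$ has a positive lower bound for $u\in C(t)$ with $u^{-\nu}$ near $v$. We may then take $a$ rational. Cover $\Pi(t)$ by finitely many of these neighborhoods and use a Lebesgue number. We obtain an integer $L\ge2$, a finite set $V\subset\mathbb Q^{n-n_\nu}$ and a map $a:V\to\mathbb Q^n$ such that, for all $u\in C(t)$ and $w\in V$,
$$|u|\le L,\qquad\operatorname{dist}(u^{-\nu},V)\le\frac1L,\qquad|u^{-\nu}-w|\le\frac3L\ \Rightarrow\ \Delta(t,u,a(w))\ge\frac1L.\tag{6}$$
There are countably many triples $(L,V,a)$. By the measurable projection theorem, each satisfies (6) on a measurable set of times. So one triple $(L_\nu,V_\nu,a_\nu)$ satisfies (6) on a set $J_\nu$ of positive measure. From now on $L=\max_\nu L_\nu$.

*Step 2: the perturbation.* Choose $q\in(0,1)$ and bounded Lipschitz curves $\varphi_\mu:\mathbb R\to\mathbb R^{n_\mu}$ such that $\varphi_\mu$ takes each of the finitely many values $a_\nu^\mu(w)$, $1\le\nu\le p$, $w\in V_\nu$, on a set of Gaussian measure at least $q$. Put
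$$M=L+\max_\mu\sup|\varphi_\mu|,\qquad\gamma=\frac{q^p}{4p^2ML}.$$
These choices depend only on $K$.

Given $\theta$ and $\varepsilon$, take $0<\delta\le\min_\nu\mathbb P(J_\nu)$ so small that
$$x,y\in K,\ \ \|x-y\|\le2L\sqrt{p\delta}\quad\Rightarrow\quad|\theta_\mu(x)-\theta_\mu(y)|<\gamma\varepsilon\ \ \text{for all }\mu.\tag{7}$$
Choose sets $I_\nu\subset J_\nu$ of measure $\delta$, and let $\Omega$ be their union. Apply Lemma 3.1 with $\zeta=(\mathbf 1_{I_1},\dots,\mathbf 1_{I_p})$ and an accuracy $\varepsilon'$ such that $(L\varepsilon')^2\le q^p\delta/4$. Define
$$\xi^\mu_x(t)=\varphi_\mu\big(G_\mu(x^{-\mu})(t)\big),\qquad\psi_\mu(x)=\frac{\varepsilon}{pM\delta}\int_\Omega|x^\mu(t)-\xi_x^\mu(t)|\,dt .$$
Property (i) holds, since $\xi_x^\mu$ depends only on $x^{-\mu}$ and $\mathbb P(\Omega)\le p\delta$.

*Step 3: a profitable deviation.* Let $x\in K$, and take $\nu$ and $\tilde z=(\tilde\zeta,\tilde y)$ from Lemma 3.1. By Chebyshev's inequality, the set
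$$B=\{t:\ |(\zeta(t),x^{-\nu}(t))-\tilde z(t)|\ge1/L\}$$
has measure at most $q^p\delta/4$. Let $w(t)$ be the point of $V_\nu$ nearest to $\tilde y(t)$, with ties broken by a fixed order. Put
$$S=\{t:\ \tilde\zeta_\nu(t)>1/2,\ \ \xi_x(t)=a_\nu(w(t))\}.$$
Outside $B$, the condition $\tilde\zeta_\nu(t)>1/2$ is equivalent to $t\in I_\nu$. Conditioning on $\tilde z$ and using independence, we get $\mathbb P(S)\ge q^p(\delta-\mathbb P(B))$. Hence $\mathbb P(S\setminus B)\ge q^p\delta/2$.

For a.e. $t\in S\setminus B$ we have $t\in I_\nu$ and $|x^{-\nu}(t)-w(t)|\le3/L_\nu$. So (6) gives $\Delta(t,x(t),\xi_x(t))\ge1/L$.

For $t\in\Omega$, let $\hat x^\mu(t)$ be the projection of $\xi_x^\mu(t)$ onto $C_\mu(t,x^{-\mu}(t))$. For $t\notin\Omega$, let $\hat x^\mu(t)=x^\mu(t)$. Then $\hat x^\mu\in K_\mu(x^{-\mu})$ and
$$\sum_\mu\big(\psi_\mu(x)-\psi_\mu(\hat x^\mu,x^{-\mu})\big)=\frac{\varepsilon}{pM\delta}\int_\Omega\Delta(t,x(t),\xi_x(t))\,dt\ge\frac{\varepsilon q^p}{2pML}=2p\gamma\varepsilon .$$
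Some player $\mu$ thus lowers $\psi_\mu$ by at least $2\gamma\varepsilon$. Since $\|\hat x^\mu-x^\mu\|\le2L\sqrt{p\delta}$, (7) shows that he lowers $\theta_\mu+\psi_\mu$ by more than $\gamma\varepsilon$. □

Let $\mathcal G$ be the set of games whose costs $\theta_\nu:K\to\mathbb R$ are uniformly continuous and convex in $x^\nu$. We give it the topology of uniform convergence.

**Corollary 4.1** *Let $K$ be given by (1), with $C$ regular. If $K$ has a solo slice, every game in $\mathcal G$ has an equilibrium. Otherwise, the games that have no $\eta$-equilibrium for some $\eta>0$ form an open dense subset of $\mathcal G$.*

*Proof* The proof of (iv)⇒(i) in Theorem 4.1 uses only the values of the costs on $K$, which gives the first claim. Density follows from Theorem 4.2. If a game has no $\eta$-equilibrium, then no game within distance $\eta/3$ of it has an $\eta/3$-equilibrium, which gives openness. □

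The following example shows that regularity cannot be dropped from Theorem 4.2. It also shows that Theorem 4.1 cannot be proved by excluding approximate equilibria.

*Example 4.1* Put $z_s=(\cos s,\sin s)$. For $z$ in the closed unit disc, let $h(z)$ be the largest height above $z$ in the convex hull of the helix $\{(z_s,s):0\le s\le2\pi\}$. The function $h$ is concave, upper semicontinuous and positive, and $h(z_s)=s$ for $0<s\le2\pi$. For two players with $n_1=n_2=3$, take the constant compact convex set
$$C=\{((z,\alpha),(z,\beta)):\ |z|\le1,\ 0\le\alpha,\beta\le h(z)\}.$$
No player is locked anywhere. By Theorem 4.1, some continuous convex game has no equilibrium.

However, as $s\downarrow0$, the constant profiles $x_s=((z_s,0),(z_s,0))$ and all their feasible unilateral deviations converge uniformly to $x_0$. By continuity at $x_0$, *every* continuous game on $K$ has an $\eta$-equilibrium for every $\eta>0$.

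*Remark 4.2* The criterion can be hard to check even for two players and a constant polytope. Given a nonempty polytope $P\subset[0,1]^m$ described by linear inequalities, let
$$C=\{((z,\alpha),(z,\beta)):\ z\in P,\ \ 0\le\alpha_i,\beta_i\le\min(z_i,1-z_i)\ \text{for all } i\}.$$
A player is locked exactly when $z\in\{0,1\}^m$. So every continuous quasiconvex game on $K$ has an equilibrium if and only if $P$ contains a 0–1 point. Deciding this is NP-hard [15].

## 5 Conclusions

For bounded closed convex sets defined pointwise in time, norm continuity and quasiconvexity of the costs guarantee an equilibrium exactly when the set has a solo slice. The equilibrium so guaranteed solves a one-player minimization problem. The EVI reformulation is always solvable on a strictly smaller class of sets, the single slices. On a set without a solo slice, such as the demand-covering constraint of Sect. 2.2, any existence theorem must restrict the costs further.

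Our counterexamples let the running cost at time $t$ depend on the rivals' whole trajectories, which the framework of [4] allows. We have not determined the answer for costs that depend only on the past. Nor have we treated sets with intertemporal constraints, such as energy budgets, for which the pointwise optimality in Lemma 3.3 is no longer available.
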